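# Empty Cells, Inliers and Outliers: The Limits of Small Sample Estimation under Discrete Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the parameter of a discrete model can be estimated when an unknown set of cells departs from the model, and the sample size $n$ need not be large compared with the number $k$ of cells. The departing cells may be structurally empty, deflated (inliers), inflated (outliers) or arbitrary. For regular parametric families with cell probabilities of order $1/k$, we find the minimax risk in all four cases up to constant factors. At a small fixed level of contamination, consistent estimation is possible if and only if $n\gg\sqrt k$ under empty cells, $n\ge k^{1-o(1)}$ under inliers, and $n\gg k/\log k$ in the other two cases. Contamination bias can therefore be removed even when almost every cell of the observed table is empty. In contrast, no minimum penalized $S$-divergence estimator is consistent under inliers when $n$ is proportional to $k$. In a two-group model we also find exact constants, which show that the risk under inliers falls in jumps at $n=k^{1/2},k^{2/3},k^{3/4},\ldots$

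## 1 Introduction

Minimum divergence methods compare a discrete model with the data one cell at a time. In the terminology of Lindsay (1994), a cell is an outlier if it holds many more observations than the model predicts, and an inlier if it holds fewer. A robust estimator limits the influence of such cells through its residual adjustment function. This works well when the expected counts are large. When they are small, sampling noise alone makes most cells look like inliers or outliers, and many cells are empty.

Several corrections have been proposed, beginning with the empty cell penalty of Harris and Basu (1994); see Basu, Shioya and Park (2011) for a survey. Ghosh and Basu (2017) extended the penalty to the whole $S$-divergence family and studied its choice by simulation. Their asymptotic theory keeps the model fixed as $n$ grows, so the small counts that motivate the penalty play no part in the limit. The same is true of the recent optimality theory of Roy et al. (2026). This leaves a basic question open. With only a few observations per cell, how well can *any* estimator cope with cells that really depart from the model, and are empty cells, inliers and outliers equally harmful?

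We answer this question for models with $k$ cells of comparable probability. Write $\mu=n/k$ and $\ell=\log k$, and suppose that cells of total probability at most $\epsilon$ are contaminated. Theorem 4.6 shows that the minimax risk is of order $n^{-1/2}+\min(\epsilon,\,\cdot\,)$, with the second argument given below. The last column refers to a fixed $\epsilon$.

| Contaminated cells | $\mu\le\ell$ | $\mu>\ell$ | Consistency is possible iff |
|---|---|---|---|
| Empty | $\sqrt k/n$ | $\sqrt k/n$ | $n\gg\sqrt k$ |
| Inliers | $\epsilon\,\ell^{-2}\log^2(e\ell/\mu)$ | $\epsilon\,\mu^{-1/2}\ell^{-3/2}$ | $n\ge k^{1-o(1)}$ |
| Outliers | $\epsilon\,(\mu\ell)^{-1}$ | $\epsilon\,\mu^{-1/2}\ell^{-3/2}$ | $n\gg k/\log k$ |
| Both | $\epsilon\,(\mu\ell)^{-1/2}$ | $\epsilon\,(\mu\ell)^{-1/2}$ | $n\gg k/\log k$ |

Although an empty cell is the extreme form of an inlier, it is by far the easiest contamination to remove. Inliers and outliers are equally harmful in dense tables, and they separate once the mean count falls below $\log k$.

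The closest earlier results concern the common mean of Gaussian observations of which some are shifted. Following Cai and Jin (2010), Carpentier et al. (2021) treated one-sided shifts and Kotekal and Gao (2025) two-sided shifts. The factors $\ell^{-3/2}$ and $\ell^{-1/2}$ in our dense column are the analogues of theirs. The sparse column and the three thresholds have no counterpart in that problem. The first row is a problem of truncation to an unknown set. Work on truncation assumes that membership in the set can be queried (Fotakis, Kalavasis and Tzamos, 2020), or that the set has low complexity (Lee, Mehrotra and Zampetakis, 2024). We assume neither.

Our main tools are borrowed. Unbiased estimation of polynomials, paired with moment matching for lower bounds, is due to Lepski, Nemirovski and Spokoiny (1999) and, for counts, to Jiao et al. (2015) and Wu and Yang (2016). See Polyanskiy and Wu (2019) for the underlying duality. The scales $\sqrt k$, $k^{1-o(1)}$ and $k/\log k$ have arisen for symmetric properties of distributions in Paninski (2008), Raskhodnikova et al. (2009) and Valiant and Valiant (2011). We combine the cells in the manner of regression depth (Rousseeuw and Hubert, 1999). To our knowledge the multinomial rates above, and the exact constants under inliers, are new.

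Section 2 states the problem and shows that the empty cell penalty does not solve it. Section 3 constructs the estimators, and Section 4 proves that they are minimax in rate. Section 5 gives exact constants in an example, and Section 6 discusses the scope of the results.

## 2 Contaminated Cells and the Minimum Penalized $S$-Divergence Estimators

Let $\chi=\{1,\ldots,k\}$ and let $\Theta$ be the closed unit ball of $\mathbb R^p$. The model consists of probability mass functions $f_\theta$ on $\chi$ such that, for a constant $C_0$ and all $x,\theta,t$:

- **(A1)** $1/C_0\le kf_\theta(x)\le C_0$;
- **(A2)** $k|f_\theta(x)-f_t(x)|\le C_0|\theta-t|$;
- **(A3)** $\sum_x|f_\theta(x)-f_t(x)|\ge|\theta-t|/C_0$.

These conditions hold for log-linear models $f_\theta(x)\propto\exp\{\theta^Tz(x)\}$ in which $z$ is bounded and its covariance matrix over the cells has eigenvalues bounded away from zero. The simplest case is the *two-group model*, in which $z=1$ on half of the cells, $z=-1$ on the others, and $f_\theta(x)=e^{\theta z(x)}/(k\cosh\theta)$.

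We observe independent $X_1,\ldots,X_n$ with mass function
$$g(x)=\frac{w(x)f_\theta(x)}{\sum_{x'}w(x')f_\theta(x')}.$$
The weights $w$ are unknown, and $\mathcal C=\{x:w(x)\ne1\}$ is the set of contaminated cells. We write $g\in\mathcal G(\theta,\epsilon)$ if $f_\theta(\mathcal C)\le\epsilon$, $g(\mathcal C)\le\epsilon$ and all weights lie in a set $\Omega$. The four cases are
$$\Omega_{\rm E}=\{0,1\},\qquad\Omega_{\rm I}=[0,1],\qquad\Omega_{\rm O}=[1,\infty),\qquad\Omega_{\rm IO}=[0,\infty).$$
The minimax risk, which carries the subscript of its case, is
$$R=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \sup_{g\in\mathcal G(\theta,\epsilon)}E_g|\hat\theta-\theta|.$$
By Jensen's inequality, allowing randomized estimators does not change $R$.

Let $r_n$ denote the relative frequencies and $u_\theta=\nabla\log f_\theta$. The minimum penalized $S$-divergence estimator of Ghosh and Basu (2017) solves
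$$\sum_xK_h\Big(\frac{r_n(x)}{f_\theta(x)}-1\Big)f_\theta^{1+\alpha}(x)u_\theta(x)=0.\tag{1}$$
Here $K_h(-1)=-h$, and otherwise $K_h(\delta)=\{(1+\delta)^A-1\}/A$ with $A=1+\lambda(1-\alpha)$. For $A=0$ this is read as $\log(1+\delta)$.

**Proposition 2.1.** *In the two-group model, fix $\alpha,\lambda,h$ and $\epsilon>0$, and let $k\to\infty$ with $n/k\to\mu_0\in(0,\infty)$. There are $c>0$ and distributions $g\in\mathcal G_{\rm I}(0,\epsilon)$ under which, with probability tending to one, (1) has no root in $[-c,c]$.*

*Proof.* Put $\varphi(y)=EK_h(N/\mu_0-1)$, where $N$ is Poisson with mean $y$. This function is entire, and it is not constant because the Poisson family is complete. Choose $w_0\in(0,1)$ with $\varphi(w_0\mu_0)\ne\varphi(\mu_0)$. Set $w=w_0$ on $\lfloor\zeta k\rfloor$ cells with $z=1$, and let $b=1/(1-\zeta+\zeta w_0)$. For a small enough $\zeta\in(0,\epsilon)$ we still have $\varphi(bw_0\mu_0)\ne\varphi(b\mu_0)$.

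In each of the three classes of cells, the empirical distribution of the counts converges in probability, with all its moments, to a Poisson law. Hence $k^\alpha$ times the left side of (1) converges in probability, uniformly in $\theta$, to a continuous function. Its value at zero is $\zeta\{\varphi(bw_0\mu_0)-\varphi(b\mu_0)\}\neq0$. ∎

From now on we fix $\kappa\in(0,1/2)$ and $\tau\ge1$, and assume
$$k\ge k_0,\qquad1\le n\le k^\tau,\qquad k^{-\kappa}\le\epsilon\le\epsilon_0.\tag{2}$$
The constants $k_0$ and $\epsilon_0\le1/2$, the generic positive constants $c,C$, and those implied by $\asymp$ depend only on $(p,C_0,\kappa,\tau)$. With $\mu=n/k$ and $\ell=\log k$, define $\rho_{\rm IO}=(\mu\ell)^{-1/2}$ and
$$\rho_{\rm I}=\frac{\log^2(e\ell/\mu)}{\ell^2},\quad\rho_{\rm O}=\frac1{\mu\ell}\quad\text{if }\mu\le\ell;\qquad\rho_{\rm I}=\rho_{\rm O}=\frac1{\mu^{1/2}\ell^{3/2}}\quad\text{if }\mu>\ell.$$
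We drop the subscript when the case is clear.

## 3 Polynomial Residual Adjustment and the Proposed Estimators

Draw two independent Poisson variables of mean $n/4$, and use them as the sizes of two disjoint subsamples. If their sum exceeds $n$, which has probability at most $e^{-cn}$, return the estimate $0$. This affects the risk by $O(1/n)$, so we may argue as if the supply of observations were unlimited. The two subsamples then give mutually independent Poisson counts $N_x,N'_x$ with means $y_x=ng(x)/4$.

The normalizing constant of $g$ is treated as an extra parameter. For $\xi=(b,\theta)\in\Xi=[1/2,2]\times\Theta$, put $m_\xi(x)=nbf_\theta(x)/4$. The true value $\xi_0$ has $b=g(\mathcal C^c)/f_\theta(\mathcal C^c)$, and
$$y_x=w(x)m_{\xi_0}(x),\qquad|\mathcal C|\le C_0\epsilon k.$$
For a constant $C_1\ge1$ we have
$$\frac\mu{C_1}\le m_\xi(x)\le C_1\mu,\qquad|m_\xi(x)-m_{\xi'}(x)|\le C_1\mu|\xi-\xi'|,\qquad\frac1k\sum_x|m_\xi(x)-m_{\xi'}(x)|\ge\frac{\mu|\xi-\xi'|}{C_1}.\tag{3}$$
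The last bound holds because $\|bf_\theta-b'f_{\theta'}\|_1$ is at least $|b-b'|$, and also at least $b\|f_\theta-f_{\theta'}\|_1-|b-b'|$.

*Empty cells.* In case E we minimize over $\Xi$ the criterion
$$\sum_xN_x\{N_x-1-m_\xi(x)\}^2.\tag{4}$$
An empty cell receives no weight, and the count of an occupied cell is reduced by one.

*Inliers and outliers.* In the other cases we want a residual whose expectation changes sign steeply at $y=m$, yet stays bounded wherever contamination can move $y$. Let $T_D$ be the Chebyshev polynomial of degree $D\ge1$, and define the polynomials
$$Q(z)=\frac{1-T_D(1-z)}{D^2z},\qquad U(z)=\frac{D^2}4\int_0^zQ(t)^2\,dt,\qquad V(z)=\frac D3\int_0^zQ(t^2)\,dt.$$
Put $W=\sqrt{\mu\ell}+\ell$. A large constant $a$ and a small constant $c_1\le1$ will be fixed in Lemma 4.3. Suppose that $\rho\le c_1^2$. For $m\in[\mu/C_1,C_1\mu]$, put $H=2\sqrt{m+2aW}$ and define $P_m$ as follows.

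| Case | $P_m(y)$ | $D$ |
|---|---|---|
| O | $U\{(y-m)/(2aW)\}$ | $\lfloor c_1\ell\rfloor$ |
| I, $\mu>\ell$ | $-U\{(m-y)/(2aW)\}$ | $\lfloor c_1\ell\rfloor$ |
| IO, $\mu>\ell$ | $V\{(y-m)/(2aW)\}$ | $\lfloor c_1\ell\rfloor$ |
| IO, $\mu\le\ell$ | $V\{(\sqrt y-\sqrt m)/H\}\,V\{(\sqrt y+\sqrt m)/H\}$ | $\lfloor c_1\ell\rfloor$ |
| I, $\mu\le\ell$ | $-U\{(m-y)/m\}$ | $\lfloor c_1\ell/\log(e\ell/\mu)\rfloor$ |

Since $V$ is odd, the fourth entry is even in $\sqrt y$. So in every row $P_m$ is a polynomial in $y$ of degree less than $2D$.

For a polynomial $P$, let $\hat P(N)$ be obtained by replacing each $y^j$ with $N(N-1)\cdots(N-j+1)$. This is unbiased for $P(y)$ when $N$ is Poisson with mean $y$. The adjusted residual is
$$\Psi_m(N,N')=\begin{cases}\hat P_m(N)\text{ clipped to }[-\sqrt k,\sqrt k],&|N'-m|\le aW,\\ \operatorname{sign}(N'-m),&\text{otherwise.}\end{cases}$$
Let $\Xi_n$ be an $n^{-2}$-net of $\Xi$ with $\log|\Xi_n|\le C\ell$. Our estimator minimizes over $\Xi_n$ the discrepancy
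$$\mathcal D(\xi)=\max_{\xi'\in\Xi_n}\frac1k\sum_x\operatorname{sign}\{m_{\xi'}(x)-m_\xi(x)\}\,\Psi_{m_\xi(x)}(N_x,N'_x).\tag{5}$$
Neither (4) nor (5) uses the value of $\epsilon$.

## 4 Minimax Properties under Discrete Models

We use four classical inequalities (see Borwein and Erdélyi, 1995). Let a real polynomial $P$ of degree at most $d$ be bounded by one on $[u,v]$. Then:

- $|P'|\le2d^2/(v-u)$ on $[u,v]$ (Markov);
- $|P'(y)|\le d/\sqrt{(y-u)(v-y)}$ on $(u,v)$ (Bernstein);
- $|P|\le T_d\{1+2t/(v-u)\}$ at real points within distance $t$ of $[u,v]$ (Chebyshev);
- $|P|\le\{3+4t/(v-u)\}^d$ at complex points within distance $t$ of $[u,v]$ (Bernstein–Walsh).

We also use Parseval's identity for the Charlier polynomials, in the form
$$E_y\hat P(N)^2=\sum_{j\ge0}P^{(j)}(y)^2\,y^j/j!.\tag{6}$$
Three lemmas prepare the upper bounds, and two more prepare the lower bounds.

**Lemma 4.1.** *Let $Z_i$ be independent centered processes on a compact subset of $\mathbb R^q$, with Lipschitz constants $L_i$, and put $\sigma^2=\sum EL_i^2$. Let $M$ be deterministic with $M(\xi)-M(\xi_0)\ge|\xi-\xi_0|^2-\beta|\xi-\xi_0|$. Then a minimizer $\hat\xi$ of $M+\sum Z_i$ satisfies $E|\hat\xi-\xi_0|\le C_q(\beta+\sigma)$.*

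*Proof.* Symmetrize, and apply Dudley's entropy bound conditionally on the processes (van der Vaart and Wellner, 1996, Sections 2.2–2.3). This gives
$$E\sup_{|\xi-\xi_0|\le2r}\Big|\sum_i\{Z_i(\xi)-Z_i(\xi_0)\}\Big|^2\le C_qr^2\sigma^2.$$
If $r\ge2\beta$ and $r<|\hat\xi-\xi_0|\le2r$, the absolute value of the sum at $\hat\xi$ is at least $r^2/2$. Summing over dyadic shells gives $\Pr(|\hat\xi-\xi_0|>r)\le C_q\sigma^2/r^2$ for $r\ge2\beta$. Now integrate over $r$. ∎

**Lemma 4.2.** *We have $0\le U\le1$ on $[0,1]$, and $\operatorname{sign}(z)U(z)\ge c\min(1,D^2|z|)$ on $\mathbb R$. On $[-1,1]$ we have $|V|\le1$ and $\operatorname{sign}(z)V(z)\ge c\min(1,D|z|)$.*

*Proof.* For $z=1-\cos\vartheta$ we have $Q(z)=\sin^2(D\vartheta/2)/\{D^2\sin^2(\vartheta/2)\}$. Hence $0\le Q(z)\le\min\{1,2/(D^2z)\}$ on $[0,2]$. Integrating gives the upper bounds.

Next, $Q(0)=1$ and all zeros of $Q$ lie in $(0,2]$, so $Q\ge1$ on $(-\infty,0]$. Markov's inequality gives $Q\ge1/2$ on $[0,1/(2D^2)]$. Both integrands are nonnegative on the stated ranges, and the lower bounds follow. ∎

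**Lemma 4.3.** *The constants $a,c_1$ can be chosen so that the following holds in cases I, O and IO whenever $\rho\le c_1^2$. Let $m\in[\mu/C_1,C_1\mu]$ and $y\ge0$, with $y\le C_1\mu$ in case I. Then $E_y\Psi_m^2\le2k^{1/2-\kappa}$ and $|E_y\Psi_m-F_m(y)|\le Ck^{-\kappa}$, where $F_m(m)=0$ and*

*(i) $\operatorname{sign}(y-m)F_m(y)\ge c\min\{1,|y-m|/(\mu\rho)\}$;*

*(ii) $|F_m(y)|\le1$ if $y/m\in\Omega$.*

*Proof.* Poisson tails satisfy $\Pr\{\pm(N'-y)\ge t\}\le\exp\{-t^2/(2y+2t)\}$. For $t=aW$ and $y\le m+2aW$ this is at most $k^{-2}$ once $a$ is large. Fix such an $a$.

Suppose first that $|y-m|>2aW$. By stochastic monotonicity in $y$, we have $\Psi_m=\operatorname{sign}(y-m)$ with probability at least $1-k^{-2}$. Since $|\Psi_m|\le\sqrt k$, all claims hold with $F_m(y)=\operatorname{sign}(y-m)$.

Now let $|y-m|\le2aW$. We begin with the second moment of $\hat P_m$. By Lemma 4.2, $|P_m|\le1$ on an interval that contains $m$ and has length $\Lambda$, where $\Lambda\asymp W$ in the first four rows of the table and $\Lambda=m$ in the last. In every row $|y-m|\le C\Lambda$. Hence $|P_m|\le C^D$ on the complex disc of radius $\Lambda$ about $y$. Cauchy's estimate and (6) give
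$$E_y\hat P_m^2\le C^{2D}\sum_{j<2D}j!\,(y/\Lambda^2)^j\le\{C\max(1,Dy/\Lambda^2)\}^{2D}.$$
In the first four rows $y\le C(\mu+\ell)$ and $\Lambda^2\ge c\,\ell(\mu+\ell)$, so $Dy/\Lambda^2\le C$. In the last row $Dy/\Lambda^2\le C\ell/\mu$. In either case the bound is at most $\exp(Cc_1\ell)$, with $C$ free of $c_1$. Choose $c_1$ so that it is at most $k^{1/2-\kappa}$. This proves the claim on $E_y\Psi_m^2$. It also shows that clipping changes the mean of $\hat P_m$ by at most $k^{-\kappa}$.

Put $q=\Pr_y(|N'-m|\le aW)$ and
$$F_m(y)=qP_m(y)+(1-q)\operatorname{sign}(y-m).$$
The event that $|N'-m|>aW$ and $\operatorname{sign}(N'-m)\ne\operatorname{sign}(y-m)$ has probability at most $2k^{-2}$. As $N$ and $N'$ are independent, $|E_y\Psi_m-F_m(y)|\le Ck^{-\kappa}$.

It remains to check (i) and (ii) with $P_m$ in place of $F_m$. Property (ii) is immediate from Lemma 4.2. That lemma also gives (i) with $\mu\rho$ replaced by $W/D^2$ in the first two rows, by $W/D$ in the third, and by $m/D^2$ in the fifth. Each of these quantities is of order $\mu\rho$.

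In the fourth row, $D/H\asymp\sqrt\ell$ and $\mu\ell\ge1$, so the second factor of $P_m$ is at least $c$. Moreover $|\sqrt y-\sqrt m|\ge\min\{|y-m|/(3\sqrt m),\sqrt m\}$. The first factor therefore has the sign of $y-m$ and size at least $c\min(1,|y-m|\sqrt{\ell/\mu})$. This is (i). ∎

For the lower bounds, take $\theta_0,\theta_1\in\Theta$ at a distance $\Delta\le1$, and put $v_i(x)=100nf_{\theta_i}(x)$. Then $v_i(x)\asymp\mu$ and $|v_1(x)-v_0(x)|\le C\mu\Delta$. Call a law $\pi_{i,x}$ on $[0,\infty)$ *admissible* if $y/v_i(x)\in\Omega$ almost surely and
$$\int_{y\ne v_i(x)}(1+y/\mu)\,d\pi_{i,x}(y)\le\epsilon/50.\tag{7}$$
Let $\bar\pi_{i,x}$ be the corresponding mixture of Poisson laws.

**Lemma 4.4.** *If all $\pi_{i,x}$ are admissible, and $\bigotimes_x\bar\pi_{0,x}$ and $\bigotimes_x\bar\pi_{1,x}$ are within total variation $1/2$, then $R\ge0.09\Delta$.*

*Proof.* Under hypothesis $i$, draw independent $y_x\sim\pi_{i,x}$, and then Poisson counts with these means. Let $\mathcal C=\{x:y_x\neq v_i(x)\}$. By (7) and Markov's inequality, with probability at least $0.96$ we have both $f_{\theta_i}(\mathcal C)\le\epsilon$ and $\sum_{\mathcal C}y_x\le n\epsilon$. In that event $\sum_xy_x\ge50n$, and $g=y/\sum_xy_x$ belongs to $\mathcal G(\theta_i,\epsilon)$. By Chebyshev's inequality, the total count is then at least $n$ with probability at least $0.97$.

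Put the observations in random order. The first $n$ of them form a sample from $g$. Apply to these an estimator with maximal risk $R'$, and select the nearer $\theta_i$. Each error probability of this test is at most $0.07+2R'/\Delta$. Their sum is at least $1/2$, so $R'\ge0.09\Delta$. ∎

**Lemma 4.5.** *In cases I, O and IO, let $\Delta=c_2\epsilon\min(1,\rho)$ with $c_2$ small enough. Then each cell has admissible laws with $\mathrm{TV}(\bar\pi_{0,x},\bar\pi_{1,x})^2\le2k^{-3}$.*

*Proof.* We drop $x$ from the notation. Put $\omega=\max(1,\ell/\mu)$ in case I and $\omega=1$ otherwise. Let $d=\lceil C_2\ell/\log(e\omega)\rceil$, with $C_2\ge6$ to be fixed below. As $\mu\ge1/k$, we have $\log(e\omega)\le2\ell$. Hence $d\ge3$ and $d\asymp\ell/\log(e\omega)$.

Define a point $v$, an interval $J$ and a length $s$ as follows. Here $\Lambda=v\min(1,\sqrt{\ell/\mu})$, and $c_3\le1/4$ is a small constant.

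| Case | $v$ | $J$ | $s$ |
|---|---|---|---|
| I | $\min(v_0,v_1)$ | $[v-\Lambda,v]$ | $\min(\mu,\Lambda/d^2)$ |
| O | $\max(v_0,v_1)$ | $[v,v+W]$ | $\min(\mu,W/d^2)$ |
| IO | $v_0$ | $[v-\Lambda,v+W]$ | $c_3\sqrt{\Lambda W}/d$ |

In case IO we may assume $\mu\ell>1$, since otherwise the laws for case O will do. Then $\Lambda W\asymp\mu\ell$, and $s\le\min(\Lambda,W)/2$ when $c_3$ is small. In every case $s\asymp\mu\min(1,\rho)$, so
$$|v_1-v_0|\le Cc_2\epsilon s\le s.$$
Also, $y/v_0$ and $y/v_1$ lie in $\Omega$ for all $y\in J$.

*A weighted polynomial inequality.* Let $P$ have degree at most $d$ and satisfy $|P(y)|\le1+y/\mu$ on $J$. We claim that
$$|P(v_1)-P(v_0)|\le C|v_1-v_0|/s.\tag{8}$$
Write $P(y)=P(v)+(y-v)G(y)$. On $J$ we have
$$|G(y)|\le C/|y-v|+1/\mu.\tag{9}$$
It suffices to show that $|G|\le C/s$ on $[v-s,v+s]$.

In cases I and O, (9) bounds $|G|$ by $C/s$ on the interval $\{y\in J:|y-v|\ge|J|/d^2\}$. This interval has length at least $|J|/2$, and every point of $[v-s,v+s]$ is within $2|J|/d^2$ of it. Chebyshev's inequality extends the bound at the cost of a factor $T_d(1+8/d^2)\le\cosh4$.

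In case IO, (9) bounds $|G|$ by $C/s$ on $J\setminus(v-s,v+s)$. Inside the gap, Bernstein's inequality gives $|G'|\le2d\|G\|_J/\sqrt{\Lambda W}=2c_3\|G\|_J/s$, where $\|\cdot\|_J$ is the supremum norm on $J$. Thus $\|G\|_J\le C/s+\|G\|_J/2$. This proves (8).

*Construction of the laws.* By (8) and the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $J$ such that
$$\int P\,d\nu=P(v_1)-P(v_0)\quad(\deg P\le d),\qquad\int(1+y/\mu)\,d|\nu|\le Cc_2\epsilon.$$
Taking $P=1$ shows that $\nu_+$ and $\nu_-$ have the same mass. Let $\pi_0$ and $\pi_1$ be the normalizations of $\delta_{v_0}+\nu_+$ and $\delta_{v_1}+\nu_-$. They share their first $d$ moments, and they are admissible when $c_2$ is small.

*Distance between the mixtures.* Let $[y_*-M,y_*]$ be the smallest interval containing $J$, $v_0$ and $v_1$, and put $t=M^2/y_*$. In case I, $t\le4\Lambda^2/v\le C\min(\mu,\ell)$. In the other cases, $t\le CW^2/(v+W)\le C\ell$. So always $t\le C\ell/\omega$, with $C$ free of $C_2$.

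The likelihood ratios of the Poisson laws with means $y$ and $y'$, relative to the one with mean $y_*$, have inner product $\exp\{(y-y_*)(y'-y_*)/y_*\}$. By the Cauchy–Schwarz inequality,
$$\mathrm{TV}(\bar\pi_0,\bar\pi_1)^2\le\frac14\sum_{j>d}\frac{\{\int(y-y_*)^j\,d(\pi_0-\pi_1)\}^2}{j!\,y_*^j}\le\sum_{j>d}\frac{t^j}{j!}\le\sum_{j>d}\Big(\frac{et}d\Big)^j.$$
For large $C_2$ we have $et/d\le C\log(e\omega)/(C_2\omega)\le(e\omega)^{-1/2}$. The last sum is then at most $2(e\omega)^{-d/2}\le2k^{-3}$. The constants are fixed in the order $C_2,c_3,c_2$. ∎

**Theorem 4.6.** *For every model satisfying (A1)–(A3) and all $(n,k,\epsilon)$ satisfying (2),*
$$R_{\rm E}\asymp\frac1{\sqrt n}+\min\Big(\epsilon,\frac{\sqrt k}n\Big),\qquad\qquad R_\bullet\asymp\frac1{\sqrt n}+\epsilon\min(1,\rho_\bullet)\quad\text{for }\bullet={\rm I},{\rm O},{\rm IO}.$$

*Proof.* *A bound valid in all four cases.* The minimum $L_2$ distance estimator minimizes $k\sum_xf_t(x)^2-(2k/n)\sum_if_t(X_i)$ over $t\in\Theta$. Since $g$ is proportional to $f_\theta$ outside $\mathcal C$, we have $\|g-f_\theta\|_1\le2\epsilon$. By (A2), (A3) and the Cauchy–Schwarz inequality, the mean of the criterion at $t$ exceeds its mean at $\theta$ by at least $|t-\theta|^2/C_0^2-4C_0\epsilon|t-\theta|$.

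Lemma 4.1 with $L_i\le C/n$ now gives $R\le C(n^{-1/2}+\epsilon)$. This is the required upper bound in cases I, O and IO when $\rho>c_1^2$.

*Upper bound for empty cells.* Apart from a term free of $\xi$, (4) equals $\sum_x\{N_xm_\xi(x)^2-2N_x(N_x-1)m_\xi(x)\}$. Each $y_x$ is either $0$ or $m_{\xi_0}(x)$. The mean at $\xi$ therefore exceeds the mean at $\xi_0$ by
$$\sum_{x\notin\mathcal C}y_x\{m_\xi(x)-m_{\xi_0}(x)\}^2\ge ck\mu^3|\xi-\xi_0|^2,$$
where we used (3), $|\mathcal C|\le C_0\epsilon k$ and a small $\epsilon_0$.

Since $\operatorname{Var}\{N_x(N_x-1)\}=4y_x^3+2y_x^2$, the centered summands have Lipschitz constants with $EL_x^2\le C(\mu^5+\mu^4)$. After dividing the criterion by $ck\mu^3$, Lemma 4.1 gives $R_{\rm E}\le C(n^{-1/2}+\sqrt k/n)$.

*Upper bound in the other cases.* Let $\rho\le c_1^2$. Replace $\xi_0$ by its nearest point in $\Xi_n$, keeping $w$ fixed. This multiplies each $y_x$ by $1+O(n^{-2})$, so it changes the law of the counts by $O(1/n)$ in total variation. We may therefore assume $\xi_0\in\Xi_n$.

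Apply Bernstein's concentration inequality and Lemma 4.3 to each pair $(\xi,\xi')$, and take a union bound. With probability at least $1-1/n$, every average in (5) is within
$$C\big(\sqrt{\ell\,k^{-1/2-\kappa}}+\ell k^{-1/2}+k^{-\kappa}\big)\le C\epsilon$$
of the same average with $F_{m_\xi(x)}(y_x)$ in place of $\Psi_{m_\xi(x)}$. We work on this event.

At $\xi=\xi_0$, an uncontaminated cell has $F=0$, and a contaminated cell has $|F|\le1$ by (ii). So the minimizer $\hat\xi$ satisfies $\mathcal D(\hat\xi)\le\mathcal D(\xi_0)\le C\epsilon$. Write $\hat m_x=m_{\hat\xi}(x)$ and $m_x=m_{\xi_0}(x)$. Taking $\xi'=\xi_0$ in (5) gives
$$\frac1k\sum_x\operatorname{sign}(m_x-\hat m_x)F_{\hat m_x}(y_x)\le C\epsilon.\tag{10}$$

By (i), a term of (10) can be negative only if $\hat m_x$ lies strictly between $m_x$ and $y_x$. In that case $x\in\mathcal C$ and $y_x/\hat m_x\in\Omega$, so the term is at least $-1$ by (ii). Applying (i) to the uncontaminated cells, and using $|\mathcal C|\le C_0\epsilon k$, we obtain
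$$\frac1k\sum_x\min\Big(1,\frac{|\hat m_x-m_x|}{\mu\rho}\Big)\le C\epsilon.$$
Now $\min(1,z)\ge(z/Z)\min(1,Z)$ for $0\le z\le Z$. Take $Z=C_1|\hat\xi-\xi_0|/\rho$. By (3), the left side above is at least $C_1^{-2}\min(1,|\hat\xi-\xi_0|/\rho)$. For small $\epsilon_0$ this forces $|\hat\xi-\xi_0|\le C\epsilon\rho$. The excluded events add $O(1/n)$ to the risk.

*Lower bounds.* By (A1) and (A2), $\chi^2(f_t,f_\theta)\le C|t-\theta|^2$. Le Cam's two-point method with $w\equiv1$ gives $R\ge cn^{-1/2}$.

In cases I, O and IO, the product mixtures from Lemma 4.5 are within total variation $\sqrt{2/k}\le1/2$. Lemma 4.4 gives $R\ge c\epsilon\min(1,\rho)$.

In case E we may assume $\mu\le1$, since otherwise $\sqrt k/n\le n^{-1/2}$. In each cell take $\pi_i=q_i\delta_{v_i}+(1-q_i)\delta_0$, where
$$q_i(1-e^{-v_i})=1-e^{-\min(v_0,v_1)}.$$
Since $(1-e^{-v})/v$ is decreasing, $1-q_i\le C\Delta$. These laws are thus admissible if $\Delta\le c\epsilon$.

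The two mixtures give a nonzero count with the same probability, which is at most $C\mu$. Given that it is nonzero, the count has a zero-truncated Poisson law. These laws form an exponential family in $\log v$, with variance at most $E\{N(N-1)\mid N>0\}\le v(1+v)\le C\mu$. The Kullback–Leibler divergence between the product mixtures is therefore at most $Ck\mu^2\Delta^2$. Take $\Delta=c\min(\epsilon,\sqrt k/n)$, and apply Pinsker's inequality and Lemma 4.4. ∎

For fixed $\epsilon$ and $k\to\infty$, the theorem gives the consistency thresholds listed in Section 1. When $n$ is proportional to $k$, as in Proposition 2.1, the four risks have the four different orders
$$R_{\rm E}\asymp\frac1{\sqrt k},\qquad R_{\rm I}\asymp\Big(\frac{\log\log k}{\log k}\Big)^2,\qquad R_{\rm O}\asymp\frac1{\log k},\qquad R_{\rm IO}\asymp\frac1{\sqrt{\log k}}.$$

## 5 An Illustration: Exact Constants in the Two-Group Model

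Two effects are hidden in the constants of Theorem 4.6. The first is the efficiency lost when empty cells cannot be trusted. The second is the way in which the risk under inliers decreases between $n=\sqrt k$ and $n=k$.

Consider the two-group model with $k\to\infty$, $\epsilon\to0$ and $\epsilon=k^{-o(1)}$. Let $R^*$ denote the minimax risk with $\theta$ restricted to $|\theta|\le\sqrt\epsilon$.

**Theorem 5.1.** *(a) If $n/k\to\mu_0\in(0,\infty)$, then*
$$R^*_{\rm E}\sim\sqrt{\frac2{\pi n\,\mathrm{eff}(\mu_0)}},\qquad\text{where }\ \mathrm{eff}(\mu)=1-\frac\mu{e^\mu-1}.$$
*(b) If $n=k^{\gamma+o(1)}$, where $1-1/D<\gamma<1-1/(D+1)$ for an integer $D\ge1$, then*
$$R^*_{\rm I}\sim\frac\epsilon D\tan\frac\pi{4D}.$$

*Proof.* With a Poisson sample size, let $m_\pm$ be the mean count of an uncontaminated cell in the group $z=\pm1$. Then $\theta=\frac12\log(m_+/m_-)$.

*Part (a), upper bound.* Use a single Poisson subsample of mean size $n-n^{2/3}$, so that $m_\pm\to\mu_0$ uniformly. In each group, equate the average of the nonzero counts to $m/(1-e^{-m})$, and project the solution onto $[\mu_0/2,2\mu_0]$. This is the usual zero-truncated Poisson estimator. It depends only on the $(1+o(1))k/2$ uncontaminated cells of the group, each of which supplies information $m\,\mathrm{eff}(m)$ on $\log m$.

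By the delta method, the two estimates of $\log m_\pm$ are independent and asymptotically normal, each with variance $2/\{n\,\mathrm{eff}(\mu_0)\}$. Their mean squared errors are $O(1/n)$, so first absolute moments converge as well. This gives the upper bound.

*Part (a), lower bound.* Fix $\mu'>\mu_0$. Give cell $x$ the mean $m=\mu'e^{\theta z(x)}$ with probability $q$, and the mean $0$ otherwise, where
$$q(1-e^{-m})=(1-\epsilon/2)(1-e^{-\mu'}).$$
For $|\theta|\le t/\sqrt n$ we have $1-q\sim\epsilon/2$. So, with probability tending to one, the resulting $g$ belongs to $\mathcal G_{\rm E}(\theta,\epsilon)$ and there are at least $n$ observations.

In this experiment the pattern of empty cells is ancillary, and the nonzero counts follow an exponential family. The experiment is locally asymptotically normal, with information asymptotic to $k\mu'\,\mathrm{eff}(\mu')$. Apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Section 3.11) to the loss $\min(\sqrt n|\hat\theta-\theta|,M)$. Then let $t\to\infty$, $M\to\infty$ and $\mu'\downarrow\mu_0$.

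*Part (b), upper bound.* We use a shifted Chebyshev polynomial that goes back to Schur (1919):
$$P(w)=T_D\Big\{\Big(1+\cos\frac\pi{2D}\Big)w-1\Big\}.$$
It satisfies $|P|\le1$ on $[0,1]$, $P(1)=0$ and $P'(1)=S$, where $S=D\cot\{\pi/(4D)\}$. Moreover $P(w_j)=(-1)^j$ at points $1>w_1>\cdots>w_D=0$.

Take the two subsamples of Section 3, and consider one group, with mean $m=m_\pm$ and a fraction $\epsilon_\pm$ of contaminated cells. Let $\tilde m$ be the average of the $N'_x$ over the group, projected onto $[\mu/C_1,C_1\mu]$. Then $\eta=\log(m/\tilde m)$ is bounded and $E\eta^2=O(\epsilon^2)$. Estimate $\log m$ by $\log\tilde m$ plus $1/S$ times the group average of the unbiased estimators of $P(y_x/\tilde m)$ based on the $N_x$.

We have $P(e^\eta)=S\eta+O(\eta^2)$, and $|P(we^\eta)|\le1+O(|\eta|)$ for $w\in[0,1]$. Given $\tilde m$, the absolute bias is therefore at most $\epsilon_\pm/S+O(\eta^2+\epsilon|\eta|)$. By (6), the variance is $O(k^{-1}\mu^{-D})$, which is $o(\epsilon^2)$ because $D(1-\gamma)<1$. Finally, $\epsilon_++\epsilon_-\le2\epsilon(1+o(1))$. The risk for $\theta$ is thus at most $(1+o(1))\epsilon/S$.

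*Part (b), lower bound.* Let $L_0,\ldots,L_D$ be the Lagrange polynomials for the nodes $w_0=1,w_1,\ldots,w_D$. For $t>1$, $L_j(t)$ has the sign $(-1)^j$. Interpolating $P$ gives $\sum_{j\ge1}|L_j(t)|=P(t)$. The positive measures
$$\delta_t+\sum_{j\text{ odd}}|L_j(t)|\,\delta_{w_j}\qquad\text{and}\qquad L_0(t)\,\delta_1+\sum_{j\ge2\text{ even}}L_j(t)\,\delta_{w_j}$$
have the same moments of orders $0,\ldots,D$, and their common mass is at least one.

Normalize both measures, and multiply their support points by $2\mu$. Draw the cell means of one group from the first law and those of the other group from the second. The two ways of doing this give inlier contamination with $\theta=\pm\frac12\log t$, and the expected fraction of contaminated cells is at most $P(t)/2$.

Fix $\zeta\in(0,1)$, and choose $t\downarrow1$ with $P(t)=2\zeta\epsilon$. Then $\frac12\log t\sim\zeta\epsilon/S$. Since $k\epsilon\to\infty$, with probability tending to one the contamination is within the budget $\epsilon$ and there are at least $n$ observations.

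Expanding the Poisson probabilities in powers of the mean shows that the two mixtures for a cell differ by $O(\mu^{D+1})$ in total variation. The two hypotheses therefore differ by $O(k\mu^{D+1})$, which tends to zero because $(D+1)(1-\gamma)>1$. The two-point method, with the loss truncated at $\log t$, gives $R^*_{\rm I}\ge(1-o(1))\zeta\epsilon/S$. Let $\zeta\uparrow1$. ∎

Without contamination the risk in part (a) would be asymptotic to $\sqrt{2/(\pi n)}$. The best efficiency compatible with protection against empty cells is therefore about 42%, 69% and 97% at one, two and five observations per cell.

In part (b), the ratio $R^*_{\rm I}/\epsilon$ has the limit $1$ below $n=k^{1/2}$. The limit drops to $0.207$, $0.089$ and $0.050$ as $n$ passes $k^{1/2}$, $k^{2/3}$ and $k^{3/4}$. These are the sample sizes at which cells with two, three and four observations first appear.

## 6 Conclusions and Discussions

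We have determined what any estimator can achieve against contaminated cells when the counts are small. Three conclusions bear on the design of inlier corrections.

- Structurally empty cells and inliers are different problems. The former can be removed at the parametric rate as soon as $n$ is of order $k$. The latter then leave an error that decays only logarithmically.
- Changing the weight of the empty cells does not remove the bias due to inliers. The estimator (5) removes it by adjusting the treatment of a growing number of low counts, namely singletons, doubletons and so on.
- Under inliers, outliers or both, consistency does not require the contaminated cells to be recognizable one by one. It remains possible when the mean count tends to zero.

The results have limits. They assume a fixed parameter dimension, cell probabilities of comparable size, and $\epsilon$ in the range (2). They also use the multinomial law of the counts in contaminated cells, so they do not cover arbitrary editing of the observed table. The estimator (5) is built to establish rates, and we make no claim for its numerical performance at sample sizes such as 10 or 20. Models whose cell probabilities span many orders of magnitude, such as Zipf laws, remain open.
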